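# On the output-sensitive complexity of mixed-integer Graver test sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed-integer programs with a given matrix $A$ and arbitrary bounds have a unique smallest universal test set $T(A)$ of integer moves. We study the cost of computing test sets relative to the size of $T(A)$. If the kernel of the continuous columns has fixed dimension, a completion procedure lists $T(A)$ in incremental polynomial time. Under the same assumption, polynomial space suffices, with a running time that is quasi-polynomial in the input and the unary size of the output. In general, unless $\mathrm{P}=\mathrm{NP}$, no algorithm finds any universal test set in time polynomial in the input size and $|T(A)|$, even with two integer variables.

**AMS classification:** 90C10, 90C11, 68Q25

**Keywords:** Mixed-integer programming, Graver test sets, completion procedures, enumeration complexity

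## 1 Introduction

We are concerned with the programs

$$\min\{c^\intercal x : Ax=b,\ l\le x\le u,\ x\in\mathbb X\},\qquad \mathbb X=\mathbb Z^{n_z}\times\mathbb R^{n_q}. \tag{1}$$

The integer matrix $A=(A_Z\,|\,A_R)$ has $n=n_z+n_q$ columns and binary encoding length $\langle A\rangle$. The remaining data are rational, and bounds may be infinite. We write $x_Z$ for the vector of integer coordinates of $x$, and call it the *integer part* of $x$. We call $k=\dim\ker_{\mathbb R}(A_R)$ the *continuous nullity* of $A$.

In general no finite set of mixed directions improves all non-optimal solutions of (1), see [2, 6]. However, once an integer move is fixed, the continuous variables can be adjusted by linear programming. It is therefore enough to record the integer moves.

**Definition 1** *(Test set)*

A finite set $S\subseteq\mathbb Z^{n_z}$ is a **test set** for $A$ if the following holds for all $b,c,l,u$. Every feasible, non-optimal solution $x$ of (1) admits a better feasible solution $x'$ with $x'_Z-x_Z\in S\cup\{0\}$.

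There is a unique smallest test set $T(A)$. For $n_q=0$ it is the Graver basis [4]. Throughout, $N=|T(A)|$.

Hemmecke [5] set up the model $\mathbb X$ and treated its two extreme cases, LP and IP, by one completion procedure, with the aim of avoiding computational overhead. We ask whether this aim can be reached for mixed problems. Can a test set be computed in time polynomial in $\langle A\rangle$ and the size of the smallest one? We prove four results.

1. For fixed $k$, the answer is yes. The first $i$ elements of $T(A)$ can be listed in time polynomial in $\langle A\rangle$ and $i$ (Theorem 1). The numbers of equations and of variables of either kind are unrestricted.
2. For fixed $k$, the set $T(A)$ can also be listed in space polynomial in $\langle A\rangle$ and time $(\langle A\rangle+N)^{O(\log R)}$, where $R\ge2$ bounds the $\ell_1$-norms of its elements (Theorem 2). This includes ordinary Graver bases.
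3. For unrestricted $k$, the answer is no unless $\mathrm P=\mathrm{NP}$, already for $n_z=2$ (Theorem 3). This holds even if the algorithm may return any test set it likes.
4. Suppose that the running time may also depend polynomially on the number of circuits of $A_R$. Then $T(A)$ itself still cannot be computed, unless NP has quasi-polynomial time algorithms (Theorem 4).

Some remarks on earlier work are in order.

The LP test set consists of the circuits of the matrix. These can be listed in incremental polynomial time, by results of Seymour [15] and Khachiyan et al. [10].

Completion for Graver bases goes back to Pottier [11]. Hemmecke's project-and-lift method [7, Section 3] starts from the Graver basis of a projection and treats sums in order of increasing norm. From that point on it keeps only Graver elements. We borrow both ideas. The pure integer case of Theorem 1 is essentially an analysis of this method, with the initial projection computed in the same way.

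The mixed Graver basis was introduced in [6]. The constructions in [6], in Henk et al. [8], and in Puerto and Ruiz-Alba [12] obtain finite test sets from decompositions of whole continuous fibers. To our knowledge, none of them has a running time bound in terms of the smallest test set. Brand et al. [1] give norm bounds for mixed Graver elements and hardness results for optimization. Theorem 3 is of a different kind, since programs with two integer variables are easy to solve.

## 2 Mixed Graver test sets

### 2.1 Indecomposable vectors

Write $u\sqsubseteq v$ if every coordinate of $u$ lies between $0$ and the corresponding coordinate of $v$. Put $K=\{v\in\mathbb X:Av=0\}$.

**Definition 2** *(Splitting)*

A **splitting** of $v\in K$ is a representation $v=u+w$ with $u,w\in K$, $u,w\sqsubseteq v$ and $u_Z,w_Z\ne0$. The vector $v$ is **indecomposable** if $v_Z\neq0$ and $v$ has no splitting. We set

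$$T(A)=\{v_Z: v\in K\text{ indecomposable}\}.$$

**Lemma 1** *Let $\Delta\ge1$ bound the absolute values of the subdeterminants of $A$. Then $\|z\|_1\le n^2\Delta$ for all $z\in T(A)$.*

**Proof.** Write an indecomposable $v$ as $\sum\lambda_ic_i$, with $\lambda_i>0$ and at most $n$ primitive integer circuits $c_i$ of $A$ in the orthant of $v$. Their entries are bounded by $\Delta$ in absolute value. If $(c_i)_Z\neq0$, then $\lambda_i\le1$, because otherwise $v=c_i+(v-c_i)$ is a splitting. $\square$

In particular, $T(A)$ is finite and its elements have polynomial encoding length.

**Lemma 2** *A finite set is a test set for $A$ if and only if it contains $T(A)$.*

**Proof.** Sufficiency is the positive sum argument of [5, 6]. Let $x^*$ be feasible and better than $x$. We may assume $x^*_Z\ne x_Z$. Repeated splitting writes $x^*-x$ as a sum of indecomposable vectors $v_i\sqsubseteq x^*-x$. All points $x+v_i$ are feasible, and one of them is better than $x$.

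Conversely, let $z\in T(A)$. In the rational affine space $\{v\in K:v_Z=z\}$, the vectors that have a splitting form a finite union of rational polyhedra. The complement is non-empty and relatively open, so it contains a rational vector $v$.

Take $b=0$, choose the bounds that express $x\sqsubseteq v$, and minimize $-z^\intercal x_Z$. Every feasible solution has integer part $0$ or $z$. Hence $x=0$ can be improved, but only by the move $z$. $\square$

The restriction to non-negative variables in [5] does not weaken our lower bounds. Replace $A$ by $\left(\begin{smallmatrix}A&0\\ I&I\end{smallmatrix}\right)$, with the new variables continuous. This preserves $n_z$, $k$ and $T(A)$. After a translation, it puts the programs in the last proof into standard form.

### 2.2 Projections and critical pairs

For $0\le j\le n$, let $K_j$ be the projection of $K$ onto its first $j$ coordinates. Definition 2 applies to $K_j$, whose integer coordinates are the first $\min(j,n_z)$. It yields sets $T_j$ with $T_0=\emptyset$ and $T_n=T(A)$. Put

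$$\nu_j(z)=\sum_{i\le\min(j-1,\,n_z)}|z_i|.$$

For $1\le j\le n_z$, the set $K_j$ is a lattice. The kernel of the projection $K_j\to K_{j-1}$ is $\mathbb Z\,t_je_j$ for some integer $t_j\ge0$. A preimage $z\in K_j$ of a vector of $K_{j-1}$ is a **short lift** if $t_j=0$ or $|z_j|<t_j$. Every vector has one or two short lifts. The numbers $t_j$ and the short lifts are obtained in polynomial time from a Hermite normal form basis of $K_{n_z}$, see [14].

**Definition 3** *(Initial vectors)*

For $j\le n_z$, let $I_j$ consist of the short lifts of the elements of $T_{j-1}$, together with $\pm t_je_j$ if $t_j\ne0$. For $j>n_z$, let $I_j=T_{j-1}$.

**Lemma 3** *$I_j\subseteq T_j$. Hence successive lifting gives an injection $T_j\to T(A)$ that is computable in polynomial time.*

**Proof.** Let $j\le n_z$. If $t_j\neq0$, then $\pm t_je_j$ is clearly indecomposable. In a splitting of a lift of an element of $T_{j-1}$, one summand must project to zero. That summand is a non-zero multiple of $t_je_j$, so the lift is not short.

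For $j>n_z$, a splitting in $K_j$ projects to a splitting in $K_{j-1}$. Thus every lift of an indecomposable vector is indecomposable. $\square$

The next lemma shows that sums of two integer parts produce all remaining elements, although each integer part may stand for a continuum of mixed vectors.

**Lemma 4** *(Critical pairs)*

*Every $z\in T_j\setminus I_j$ has a representation $z=f+g$ with $f,g\in T_j$ and*

$$\nu_j(f)>0,\qquad \nu_j(g)>0,\qquad \nu_j(f+g)=\nu_j(f)+\nu_j(g). \tag{2}$$

**Proof.** Let $v\in K_j$ be indecomposable with $v_Z=z$. Denote the last coordinate by $\varphi$, and its deletion by a bar. By symmetry we may assume $\varphi(v)\ge0$.

If $\bar v_Z=0$, then $j\le n_z$ and $z=\pm t_je_j\in I_j$. If $\bar v$ is indecomposable, then again $z\in I_j$, since for $j\le n_z$ a lift that is not short splits off $\pm t_je_j$. So $\bar v$ has a splitting.

Call $u,w\in K_j$ an *admissible pair* if $u+w=v$ and $\bar u+\bar w$ is a splitting of $\bar v$. Such pairs exist, by lifting one summand arbitrarily. Since $v$ is indecomposable,

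$$\text{no member of an admissible pair has its last coordinate in }[0,\varphi(v)]. \tag{3}$$

Thus the members can be named so that $\varphi(w)<0$ and $\varphi(u)>\varphi(v)$. Choose a pair with $|\varphi(w)|$ minimal. The minimum is attained, because the admissible pairs with $|\varphi(w)|$ at most a given bound form a finite union of polytopes. We claim that $u$ and $w$ are indecomposable.

Suppose that $u=u'+u''$ is a splitting, named so that $\bar u'_Z\neq0$. Then $\varphi(u'),\varphi(u'')\ge0$, and the pair $u',\,w+u''$ is admissible. By (3) we have $\varphi(u')>\varphi(v)$, and so

$$\varphi(w)\le\varphi(w+u'')<0.$$

Minimality gives $\varphi(u'')=0$. It follows that $\bar u''_Z\ne0$, so the pair $u'',\,w+u'$ is admissible as well. This contradicts (3).

Suppose that $w=w'+w''$ is a splitting with $\bar w'_Z\neq0$. The pair $u+w'',\,w'$ is admissible, and (3) gives $\varphi(w)\le\varphi(w')<0$. Minimality yields $\varphi(w'')=0$. Then the pair $u+w',\,w''$ is admissible and contradicts (3).

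Hence $f=u_Z$ and $g=w_Z$ lie in $T_j$. They satisfy (2) by admissibility. $\square$

## 3 Computation for fixed continuous nullity

In this section $k$ is fixed. Implicit constants and degrees of polynomials may depend on it.

### 3.1 Reduction and S-vectors

At level $j$, let S-vectors$(f,g)$ be $\{f+g\}$ if (2) holds, and empty otherwise. The reduction test allows different parts of a fiber to be reduced by different elements.

**reducible?$(z,G)$:**

*Input:* the non-zero integer part $z$ of a vector in $K_j$, and a set $G\subseteq T_j$

*Output:* TRUE if for every $v\in K_j$ with $v_Z=z$ there is $u\in K_j$ with $u\sqsubseteq v$ and $u_Z\in G\setminus\{z\}$, otherwise FALSE

**Lemma 5**

*(a) Suppose that $G$ contains every $g\in T_j$ with $g\sqsubseteq z$, $g\ne z$ and $\nu_j(g)\le\nu_j(z)/2$. Then the output is FALSE if and only if $z\in T_j$.*

*(b) The output can be computed in time polynomial in $\langle A\rangle$, $\langle z\rangle$ and $|G|$. If the elements of $G$ can be requested by their index, working space polynomial in $\langle A\rangle$ and $\langle z\rangle$ suffices.*

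**Proof.** (a) A vector $u$ as in the test gives the splitting $v=u+(v-u)$. Conversely, suppose that $v$ has a splitting. The integer part of one summand has $\nu_j$-value at most $\nu_j(z)/2$. Splitting this summand further, we reach an indecomposable $u\sqsubseteq v$ with $u_Z\in G\setminus\{z\}$.

(b) If $j\le n_z$ or $k=0$, every fiber is a single point and we simply scan $G$. Otherwise, linear algebra gives a parametrization $v(z)+Wt$, $t\in\mathbb R^k$, of the fiber over $z$. The matrix $W$ is the same for all fibers.

The vectors $v(z)+Wt$ have $O(n^k)$ sign patterns. These can be listed by linear programming, adding one coordinate at a time. For a pattern $\sigma$ and $g\in G\setminus\{z\}$, let $Q_{\sigma,g}$ be the set of all $t$ such that $v(z)+Wt$ lies in the closed orthant face given by $\sigma$ and

$$v(g)+Wt'\sqsubseteq v(z)+Wt\quad\text{for some }t'\in\mathbb R^k.$$

This is a projection of a polyhedron in $\mathbb R^{2k}$ with $O(n)$ inequalities. So $k$ steps of Fourier–Motzkin elimination describe it in polynomial time. We must decide whether the sets $Q_{\sigma,g}$ cover $\mathbb R^k$.

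The uncovered set is open. If it is non-empty, it contains an open cell of the arrangement of all hyperplanes in these descriptions. Add the facet hyperplanes of a cube of polynomial encoding length whose interior meets every open cell. Each cell inside the cube contains the barycenter of $k+1$ of its vertices, and each vertex is the intersection of $k$ hyperplanes.

It therefore suffices to run through all tuples of $k(k+1)$ hyperplanes, form the corresponding barycenter when it exists, and test it against all $Q_{\sigma,g}$. This takes a constant number of nested loops, and each hyperplane can be recomputed when it is needed. $\square$

### 3.2 Incremental polynomial time

**Mixed Graver test set algorithm:**

*Input:* the matrix $A$

*Output:* the set $T(A)$

```
T_0 := ∅
for j = 1, ..., n do
    G := ∅;  C := I_j
    while C ≠ ∅ do
        remove from C an element s with smallest ν_j(s)
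        if s ∉ G and reducible?(s, G) = FALSE then
            G := G ∪ {s}
            C := C ∪ ⋃_{g ∈ G} S-vectors(s, g)
    T_j := G
return T_n
```

Whenever an element enters $G$, we map it into $T(A)$ by Lemma 3 and print the result, unless it has been printed before.

**Theorem 1** *Fix $k$. The algorithm prints exactly $T(A)$. For every $i$, it prints $i$ elements or stops within time polynomial in $\langle A\rangle$ and $i$.*

**Proof of correctness.** Assume that $T_{j-1}$ is correct. By (2), the values $\nu_j(s)$ of the chosen elements never decrease. We show by induction over the steps that, when $s$ is chosen, $G$ is a subset of $T_j$ and contains all $z\in T_j$ with $\nu_j(z)<\nu_j(s)$. Lemma 5(a) then shows that $s$ is classified correctly. This includes the case $\nu_j(s)=0$, where $s=\pm t_je_j$ and the hypothesis of that lemma is vacuous.

All earlier classifications were correct, so $G\subseteq T_j$. Suppose that some $z$ as above is missing, and take one with least $\nu_j(z)$. By Lemma 4 it lies in $I_j$ or is an S-vector of two members of $G$. So it has entered $C$. As $\nu_j(z)<\nu_j(s)$, it has already been chosen and accepted, a contradiction. The same argument gives $G=T_j$ when $C$ becomes empty. $\square$

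**Proof of termination and running time.** Suppose that at most $i$ vectors have been printed. By Lemma 3, each set $G$ formed so far has at most $i$ elements. Hence $O(n(i+1)^2)$ candidates have been generated. Each has polynomial encoding length by Lemmas 1 and 3, and is tested in polynomial time by Lemma 5(b). $\square$

**Corollary 1** *For fixed $k$, one can decide in polynomial time whether a given finite set $S$ is a test set for $A$.*

**Proof.** Run the algorithm until it stops or prints a vector outside $S$, and apply Lemma 2. $\square$

### 3.3 Polynomial space

The algorithm above stores everything it finds. To avoid this we use Reingold's theorem [13, Section 5]. Given $M$ in unary, one can generate in logarithmic space a universal exploration sequence for cubic graphs on $M$ nodes. This is a sequence of $M^{O(1)}$ turning instructions whose walk visits every node of every such connected graph, however the edges at each node are numbered.

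**Lemma 6** *Let a connected undirected graph with $M\ge2$ vertices be given by one vertex and a subroutine that returns the $i$-th neighbor of a vertex. Its vertices can be listed without repetition using $M^{O(1)}$ steps and subroutine calls, while storing $O(1)$ vertices and $O(\log M)$ further bits. The number $M$ need not be known.*

**Proof.** Replace each vertex by a cycle with one node for each incident edge. This gives a connected cubic multigraph with at most $M^2$ nodes. Try the exploration sequences for $1,2,3,\ldots$ nodes until every neighbor of a visited vertex is also visited. Then print each vertex at its first visit. Both conditions are checked by running the walk again. $\square$

**Theorem 2** *Fix $k$, and let $R=\max(\{2\}\cup\{\|z\|_1:z\in T(A)\})$. The set $T(A)$ can be listed without repetition, deterministically, in space polynomial in $\langle A\rangle$ and time $(\langle A\rangle+N)^{O(\log R)}$.*

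**Proof.** For an integer $\rho\ge0$, put

$$U(\rho)=\{(j,z):z\in T_j,\ \nu_j(z)\le\rho\}.$$

By Lemma 3, $|U(\rho)|\le nN$. The set $U(0)$ consists of the pairs $(j,\pm t_je_j)$ with $t_j\neq0$. We list $U(\rho)$, for $\rho\geq1$, using a subroutine that returns the $i$-th element of $U'=U(\lfloor\rho/2\rfloor)$.

Form an undirected graph on $U(\rho)$ and an additional root, with three kinds of edges:

- The root is joined to all elements of $U(0)$.
- The vertex $(j-1,z')$ is joined to $(j,z)$ if $j\le n_z$ and $z$ is a short lift of $z'$, or if $j>n_z$ and $z=z'$.
- The vertex $(j,z)$ is joined to $(j,z')$ if $(j,z-z')\in U'$.

The last condition is symmetric because $T_j=-T_j$.

This graph is connected. If $z\in I_j$, then $(j,z)$ is joined to the root or to a vertex of level $j-1$. Otherwise Lemma 4 gives $z=f+g$, say with $\nu_j(g)\le\nu_j(f)$. Then $(j,g)\in U'$, so $(j,z)$ is joined to $(j,f)$, and $\nu_j(f)<\nu_j(z)$.

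The possible neighbors of a vertex are generated from $U'$ and by projecting and lifting. By Lemma 5, the set $U'$ also suffices to decide which of them belong to $U(\rho)$.

Lemma 6 now returns the $i$-th element of $U(\rho)$ with $(\langle A\rangle+N)^{O(1)}$ steps and calls for $U'$. Only one such call is active at any time, and the additional space is polynomial in $\langle A\rangle$ and $\log\rho$. The recursion has depth $O(\log(\rho+1))$.

Finally, try $\rho=1,2,4,\ldots$ until $U(2\rho)=U(\rho)$ and $\|z\|_1\le\rho$ for all $(j,z)\in U(\rho)$. This happens at the latest when $\rho\ge R$, since all elements of $T_j$ are projections of elements of $T(A)$. When it happens, induction on $j$ and $\nu_j$ with Lemma 4 shows that $U(\rho)$ contains all of every $T_j$. We print level $n$. By Lemma 1, $\log R$ is polynomial in $\langle A\rangle$, which gives the space bound. $\square$

In particular, the Graver basis of a matrix with polynomially bounded subdeterminants can be listed in polynomial space and in time quasi-polynomial in input and output.

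## 4 Unrestricted continuous nullity

### 4.1 Two integer variables

For $n_z=1$, the set $T(A)$ is empty or consists of the two generators of the lattice $K_1$. One more integer variable makes the problem hard.

**Theorem 3** *Consider matrices with $n_z=2$.*

*(a) Unless $\mathrm P=\mathrm{NP}$, no algorithm lists a test set for $A$, minimal or not, in time polynomial in $\langle A\rangle+|T(A)|$.*

*(b) It is coNP-hard to decide whether a given finite set is a test set for $A$.*

We encode Hamiltonian paths as circuits, a familiar device, see for example [3]. The length of a path will determine a direction in the plane of the integer variables. We arrange that the Hamiltonian direction alone requires many moves.

For a rational $r\ge0$, let $S(r)$ be the sum of the partial quotients of its continued fraction, including the integer part. The following estimate is a weak form of a theorem of Yao and Knuth [17].

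**Lemma 7** *Let $m\ge2$ and let $q>2m$ be prime. There is $\theta\in\{1,\ldots,q-1\}$ with*

$$\sum_{i=1}^{2m-2}S\Big(\frac{1+\theta i}{q}\Big)\le 2m\big(2m+8(1+\ln q)^2\big).$$

**Proof.** Let $\|\cdot\|$ denote the distance to the nearest integer. For $0<p<q$, let $a_{h+1}$ be a partial quotient of $p/q$, and let $q_h<q$ be the denominator of the preceding convergent. Since $0<\|q_hp/q\|\le1/q_{h+1}$,

$$a_{h+1}\le\frac{q_{h+1}}{q_h}\le\frac1{q_h\,\|q_hp/q\|}.$$

No number occurs more than twice among the $q_h$. As $q$ is prime,

$$\sum_{p=1}^{q-1}S(p/q)\le2\sum_{b=1}^{q-1}\frac1b\sum_{p=1}^{q-1}\frac1{\|bp/q\|}\le4q(1+\ln q)^2.$$

For each $i$, the residues of $1+\theta i$ modulo $q$ are distinct as $\theta$ varies, and $(1+\theta i)/q\le2m$. Averaging over $\theta$ proves the claim. $\square$

**Construction.** Let $D$ be a simple digraph with $m$ vertices, two of which are $s\ne t$. Take $q$ and $\theta$ as in Lemma 7. We use a continuous variable $y_a$ for each arc $a$, two further continuous variables $\alpha,\beta$, and integer variables $z_1,z_2$. The system $Ax=0$ says that $y$ satisfies the conservation equations of an $s$-$t$ flow of value $\alpha$, and that

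$$z_1=q\alpha,\qquad z_2=\alpha+\theta\Big((m-1)\alpha-\sum_ay_a\Big)+\beta. \tag{4}$$

Put $d_i=(q,\,1+\theta i)$. We also define a set $F\subseteq\mathbb Z^2$. Start with $e_1,e_2$. While some $d_i$ with $1\le i\le2m-2$ lies strictly between two neighboring vectors, insert their sum. At the end, add the negatives of all vectors.

This is the Stern–Brocot construction, which reaches the ray of $d_i$ with $S((1+\theta i)/q)$ insertions. Any two neighbors in $F$ form a basis of $\mathbb Z^2$. By Lemma 7,

$$|F|=O(m^2+m\log^2q).$$

**Lemma 8** *If $D$ has a directed Hamiltonian $s$-$t$ path, then $|T(A)|\ge q-1$. Otherwise $T(A)\subseteq F$.*

**Proof.** Let $P$ be such a path, with incidence vector $\chi_P$. For $1\le h<q$, define $v\in K$ by

$$\alpha=h/q,\qquad y=\alpha\chi_P,\qquad\beta=1-\alpha,\qquad z=(h,1).$$

Let $v'\in K$ with $v'\sqsubseteq v$. Flow conservation gives $y'=\alpha'\chi_P$, so $z_2'=\alpha'+\beta'$. This integer is $0$ or $1$, which forces $v'=0$ or $v'=v$. Hence $(h,1)\in T(A)$.

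Now suppose that there is no such path, and let $v\in K$ have integer part $z\notin F\cup\{0\}$. By flow decomposition, the continuous part of $v$ is a sum of vectors $c_1,\ldots,c_r$ in its own orthant. Each $c_h$ is a multiple of a signed simple $s$-$t$ path with $\alpha=1$, of a signed cycle, or of the unit vector for $\beta$.

Let $p_h\in\mathbb R^2$ be the image of $c_h$ under (4). For a signed path, $\sum_ay_a$ lies between $-(m-1)$ and $m-2$. So every $p_h$ is a multiple of one of $d_1,\ldots,d_{2m-2},e_2$.

The zonogon $Z=\sum_h[0,1]\,p_h$ contains $0$ and $z$. It is an intersection of strips $\{a\le\psi\le b\}$, where each linear form $\psi$ vanishes on a vector of $F$. This also holds if $Z$ is a segment, since the coordinate forms are available.

The vector $z$ lies in a cone spanned by two neighbors in $F$. These form a lattice basis and $z\notin F$. Hence $z=z'+z''$ with non-zero integer vectors $z',z''$ in that cone. Since $F=-F$, no form $\psi$ as above changes sign on the cone. Thus $\psi(z')$ lies between $0$ and $\psi(z)$.

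It follows that $z'\sqsubseteq z$ and $z'\in Z$, say $z'=\sum\mu_hp_h$ with $0\le\mu_h\le1$. Then $v'=(z',\sum\mu_hc_h)$ lies in $K$, and $v=v'+(v-v')$ is a splitting. $\square$

**Proof of Theorem 3.** Suppose that some algorithm lists a test set within $(\langle A\rangle+|T(A)|)^\gamma$ steps, for an integer $\gamma\ge1$. Given $D$, choose a prime $q$ between $m^{4\gamma+1}$ and $2m^{4\gamma+1}$. Choose $\theta$ to minimize the sum in Lemma 7. Exhaustive search finds both in time polynomial in $m$. For large $m$ we have $\langle A\rangle+|F|\le m^4$.

If $D$ has no Hamiltonian $s$-$t$ path, the algorithm stops within $m^{4\gamma}$ steps. If it has one, then by Lemmas 2 and 8 the algorithm must write at least $q-1>m^{4\gamma}$ vectors. Running it for $m^{4\gamma}$ steps thus decides an NP-complete problem. This proves (a).

For (b), use the same construction with $\gamma=1$. For large $m$, the set $F$ is a test set exactly when $D$ has no Hamiltonian $s$-$t$ path. $\square$

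By part (b), unless $\mathrm P=\mathrm{NP}$, no criterion that can be checked in polynomial time characterizes mixed test sets, whether or not it is based on critical pairs.

### 4.2 Few continuous circuits

In the last construction $A_R$ may have exponentially many circuits. For the computation of $T(A)$ itself, this is not the only obstacle.

**Theorem 4** *Consider matrices for which $\ker_{\mathbb R}(A_R)$ has a basis of vectors with disjoint supports, so that $A_R$ has only $k$ circuits up to sign.*

*(a) It is NP-hard to decide whether a given vector lies in $T(A)$.*

*(b) If $T(A)$ can be listed in time polynomial in $\langle A\rangle+N$, then every problem in NP can be solved in quasi-polynomial time.*

*(c) Under the Exponential Time Hypothesis, $T(A)$ cannot be listed in time $(\langle A\rangle+N)^{O(k^{1-\varepsilon})}$ for any fixed $\varepsilon>0$.*

The continuous variables will come in *blocks*. A block is given by a list of linear forms $\ell$ in the integer variables, including the zero form. It has one variable $y_\ell$ for each form, subject to $y_\ell=y_0-\ell(z)$. Each block contributes one circuit of $A_R$, up to sign.

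**Lemma 9** *Let $z=z'+z''$ and $y_0=2\tau$. Put $c_\ell=\ell(z)/2$ and $d_\ell=(\ell(z')-\ell(z''))/2$. The vector $y$ of the block is a sum $y'+y''$ with $y',y''\sqsubseteq y$, where $y',y''$ satisfy the block equations for $z',z''$, if and only if*

$$|d_\ell-d_{\ell'}|\le|\tau-c_\ell|+|\tau-c_{\ell'}|\quad\text{for all }\ell,\ell'. \tag{5}$$

**Proof.** Write $y_0'=\tau+\delta$. Then $y'_\ell$ and $y''_\ell$ equal $(\tau-c_\ell)\pm(\delta-d_\ell)$. Their product is non-negative exactly when $|\delta-d_\ell|\le|\tau-c_\ell|$. These intervals for $\delta$ have a common point if and only if they meet pairwise. $\square$

By the triangle inequality, a pair with $|d_\ell-d_{\ell'}|\le|c_\ell-c_{\ell'}|$ satisfies (5) for every $\tau$.

**Construction.** Take a CNF formula with at most three literals per clause and at most three occurrences of each variable. Satisfiability is NP-hard for such formulas, by a reduction from 3-SAT of linear size [16]. After adding unit clauses on new variables, there are $s=2^{m-1}$ clauses with $m\ge2$, and $k\le3s$ variables. Index the clauses by the vectors $a\in\{\pm1\}^m$ with $a_1=1$.

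The integer variables are $z=(h,x_1,\ldots,x_m)$. Introduce continuous variables equal to $h-x_i$ for $i=1,\ldots,m$. Put

$$F_a(z)=a^\intercal(2x-h\mathbf 1)+(m-1)h,\qquad L=8m^3.$$

Each Boolean variable $X$ gets one block, whose forms fall into two groups:

- The *left group* consists of $0$ and the forms $-M_aF_a$, for the clauses $a$ that contain $X$.
- The *right group* consists of $Lh$ and the forms $Lh+M_aF_a$, for the clauses $a$ that contain $\neg X$.

Within each group, the multipliers $M_a$ are distinct members of $\{1,2m,4m^2\}$. Let $z^*=(2,\mathbf 1)$.

**Lemma 10** *The formula is satisfiable if and only if $z^*\in T(A)$. Moreover, $|T(A)|\le2^{O(m^2\log m)}$.*

**Proof.** A vector $v\in K$ with $v_Z=z^*$ is specified by one real number $\tau_X$ per block. Consider a splitting of $v$. The coordinates $x_i$ and $h-x_i$ force its integer parts to be

$$z'=\big(1,(\mathbf 1+b)/2\big),\qquad z''=\big(1,(\mathbf 1-b)/2\big)$$

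with $b\in\{\pm1\}^m$. Exchanging the summands if necessary, we have $b_1=1$, so $b$ is a clause. By Lemma 9, $v$ is indecomposable if and only if for every clause $b$ some block violates (5).

Fix $b$ and a block. All its forms satisfy $|d_\ell|\le L/2$. In the left group $c_\ell\le0$, and in the right group $c_\ell\ge L$. So (5) holds for all pairs from different groups. It holds within the left group if $\tau_X\ge L/2$, and within the right group if $\tau_X\le L/2$.

Suppose that $b$ is not among the clauses of a group. Then $|a^\intercal b|\le m-2$ for all its clauses $a$. Take two of its forms, with multipliers $M>M'$, where $0$ and $Lh$ have multiplier zero. As $M\ge2mM'$,

$$|d_\ell-d_{\ell'}|\le(M+M')(m-2)\le(M-M')(m-1)=|c_\ell-c_{\ell'}|.$$

Hence (5) holds within this group. We conclude that the block of $X$ can violate (5) only if $b$ contains $X$ and $\tau_X<L/2$, or $b$ contains $\neg X$ and $\tau_X>L/2$. An indecomposable $v$ therefore yields a satisfying assignment: make $X$ true when $\tau_X<L/2$.

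Conversely, given a satisfying assignment, set $\tau_X=0$ for true and $\tau_X=L$ for false variables. For a clause $b$, take the group of one of its true literals. Apply (5) to the form with multiplier zero and the form belonging to $b$. The left side is $M_bm$ and the right side is $M_b(m-1)$. So (5) fails, and $v$ is indecomposable.

For the size bound, subdivide $\mathbb R^{m+1}$ by the zero sets of $h$, $x_i$, $h-x_i$ and all non-zero differences of forms from a common block. Suppose that $z$ is a sum of two non-zero integer vectors from one closed cone of this subdivision. Then $|d_\ell-d_{\ell'}|\le|c_\ell-c_{\ell'}|$ in every block. So every vector over $z$ has a splitting, and $z\notin T(A)$.

By Carathéodory's theorem, each $z\in T(A)$ is therefore a combination of at most $m+1$ primitive ray generators with coefficients in $[0,1]$. The forms have integer coefficients of size $O(m^3)$. By Cramer's rule the generators have entries of size $2^{O(m\log m)}$, and the bound follows. $\square$

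**Proof of Theorem 4.** The matrix is constructed in polynomial time, so (a) follows from Lemma 10. Since $m=O(\log s)$, we have $\langle A\rangle+N\le2^{O(\log^3s)}$. Listing $T(A)$ and looking for $z^*$ proves (b). An algorithm as in (c) would decide 3-SAT in time subexponential in the number of clauses. By the sparsification lemma [9], this contradicts the Exponential Time Hypothesis. $\square$

## 5 Conclusions

Test sets in LP and in IP can be computed in time polynomial in input and output. For mixed problems this remains true when the continuous nullity is fixed. Without that restriction it fails for every algorithm, already with two integer variables, unless $\mathrm P=\mathrm{NP}$.

The proofs also locate the difficulty. Lemma 4 holds for all matrices, so critical pairs always supply enough candidates. The hard step is reduction, which in the mixed case asks whether a family of polyhedra covers a fiber.

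Three questions remain open. We do not know whether Theorem 1 can be improved to polynomial delay, nor whether the dependence on $R$ in Theorem 2 can be removed. Finally, Theorem 4 concerns the smallest test set only. It does not exclude that some larger test set can be found in time polynomial in $\langle A\rangle$, $|T(A)|$ and the number of circuits of $A_R$.

## References

[1] C. Brand, M. Koutecký, A. Lassota, and S. Ordyniak. Sometimes, convex separable optimization is much harder than linear optimization, and other surprises. arXiv:2111.08048, 2021.

[2] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming*, 34:251–264, 1986.

[3] J. A. De Loera, S. Kafer, and L. Sanità. Pivot rules for circuit-augmentation algorithms in linear optimization. *SIAM Journal on Optimization*, 32:2156–2179, 2022.

[4] J. E. Graver. On the foundations of linear and integer linear programming I. *Mathematical Programming*, 9:207–226, 1975.

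[5] R. Hemmecke. On the computation of Graver test sets. Preprint, University of Duisburg, 1999.

[6] R. Hemmecke. On the positive sum property and the computation of Graver test sets. *Mathematical Programming*, 96:247–269, 2003.

[7] R. Hemmecke. Exploiting symmetries in the computation of Graver bases. arXiv:math/0410334, 2004.

[8] M. Henk, M. Köppe, and R. Weismantel. Integral decomposition of polyhedra and some applications in mixed integer programming. *Mathematical Programming*, 94:193–206, 2003.

[9] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63:512–530, 2001.

[10] L. Khachiyan, E. Boros, K. Elbassioni, V. Gurvich, and K. Makino. On the complexity of some enumeration problems for matroids. *SIAM Journal on Discrete Mathematics*, 19:966–984, 2005.

[11] L. Pottier. The Euclidean algorithm in dimension $n$. In *Proceedings of ISSAC '96*, ACM Press, 1996.

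[12] J. Puerto and J. A. Ruiz-Alba. Augmentation approaches for mixed integer programming. arXiv:2507.08525, 2025.

[13] O. Reingold. Undirected connectivity in log-space. *Journal of the ACM*, 55(4), Article 17, 2008.

[14] A. Schrijver. *Theory of Linear and Integer Programming.* Wiley, Chichester, 1986.

[15] P. D. Seymour. A note on hyperplane generation. *Journal of Combinatorial Theory, Series B*, 61:88–91, 1994.

[16] C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics*, 8:85–89, 1984.

[17] A. C. Yao and D. E. Knuth. Analysis of the subtractive algorithm for greatest common divisors. *Proceedings of the National Academy of Sciences USA*, 72:4720–4722, 1975.
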